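# Memory Needed to Match the Batch Estimate in Online Parameter Identification of Generalized Non-cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how closely an online algorithm can reproduce the batch estimate when the cost parameters of a generalized non-cooperative game are fitted to noisy equilibria. Chen, Lei, Qi and Hong take the squared Karush-Kuhn-Tucker residual as the loss and prove an $O(\sqrt K)$ regret bound over $K$ rounds. We keep their loss and assumptions and study the *batch gap*, the total loss of the final estimate minus that of the batch estimate, on worst-case data sequences. We construct a market with nine unknown parameters and shared linear constraints, four of them inequalities, in which every one-pass algorithm with $M\le cK$ bits of memory has expected gap $\Omega(K/M)$. A uniform subsample of the data attains this bound up to a factor $\log^2K$. Thus subsampling is essentially optimal although the dimension is fixed, and a gap of order $\sqrt K$ costs $\Omega(\sqrt K)$ bits. The same holds with three inequalities and 10 parameters, or two inequalities and 111 parameters. The constraint gradients in these markets are linearly independent but nearly dependent. Restrictions of this kind are necessary: the rate $K/M$ improves by a power of $M$ if there is at most one inequality, if the gradients are uniformly independent, or if there are at most four parameters.

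**Keywords:** Parameter identification, generalized non-cooperative game, inverse game, streaming algorithm, memory lower bound.

## 1. Introduction

Generalized non-cooperative games (GNCGs) describe firms, vehicles or network users whose decisions are tied together by shared constraints. Their cost functions are seldom known. A standard remedy is to fit a parametric model to observed equilibria by minimizing the violation of the Karush-Kuhn-Tucker (KKT) conditions.

Chen, Lei, Qi and Hong [1] brought this method to the online setting. Their algorithm stores a single parameter vector and has regret $O(\sqrt K)$. In their simulation, where the signals are drawn independently, the online estimate also approaches the batch estimate computed from all the data.

Regret, however, scores each estimate on one observation only. It does not say whether the estimate that is finally reported fits the earlier observations. Without inequality constraints this is easy to arrange, since the loss is quadratic and recursive least squares applies. With inequalities the loss is piecewise quadratic, and the piece that matters depends on data not yet seen. This article determines the resulting worst-case cost in memory, up to logarithmic factors.

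### 1.1. Literature Review

KKT residuals were used for inverse optimization in [2] and for inverse GNCGs in [3]. Aswani, Shen and Siddiq [4] showed that they can be inconsistent under noise and proposed the squared prediction error instead. A recent convex alternative is given in [5]. Work on online inverse optimization, from [6] to [7], has concentrated on regret. For independent samples and regular losses, one pass with little memory can compete with the batch estimator [8].

For worst-case streams, the closest work concerns support vector machines. Andoni et al. [9] proved that optimizing their objective to accuracy $\varepsilon$ can require $\Omega(\varepsilon^{-1/2})$ bits, which leaves a gap to sampling. For evaluating the objective, they showed that sampling is nearly optimal once the dimension $d$ grows like $\log(1/\varepsilon)$. In every fixed dimension, Li, Lin and Woodruff [10] found that evaluation needs $\tilde\Theta(\varepsilon^{-2d/(d+3)})$ bits, which beats sampling by a power. The approximation theorems of Matoušek [11] and Siegel [12] show similar gains for sums of ridge functions. We know of no earlier family of convex piecewise quadratic losses, with fixed dimension and a fixed number of pieces, for which one-pass minimization provably admits no such gain.

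Several of our tools are borrowed. A second group of data that steers the optimizer appears in [9], and spectral arguments for memory lower bounds appear in [13]. Our lattice is a higher-dimensional version of Elekes's incidence configuration [14], and the spectra of incidence matrices were used for discrepancy bounds in [15]. The $1/M$ rate of sampling is the familiar fast rate for exp-concave losses [16]. Exact moments are combined with samples in [9, 10], and our low-dimensional algorithm adapts [10–12].

### 1.2. Contributions

Let $d$ be the number of unknown parameters and $m$ the number of inequality constraints. All dimensions are fixed, and the data sequence is arbitrary subject to the assumptions of [1].

- We prove that every randomized algorithm with $M\le cK$ bits has worst-case expected batch gap $\Omega(K/M)$ in an explicit market, for $(m,d)=(4,9)$, $(3,10)$ or $(2,111)$ and for all larger pairs (Theorem 1). The noise bound may be any positive constant. This is the main result.
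- We show that a uniform subsample achieves $O(K\log^2K/M)$ in every game, so the lower bound is tight up to logarithms (Theorem 2).
- We show that a better power of $M$ is attainable when $m\le1$, when the constraint gradients are uniformly independent, or when $d\le4$ (Theorem 2).

The upper bounds assume a known horizon and concern memory only, not running time.

### 1.3. Paper Organization and Notation

*Paper Organization:* Section 2 states the problem, and Section 3 gives a sampling algorithm. Section 4 proves the lower and upper bounds, with three proofs deferred to the appendices. Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto $X$, and $e_i$ is a coordinate vector. We write $\mathrm{col}(\cdot)$ for stacked vectors and $t_+=\max\{t,0\}$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They may depend on the dimensions and on the bounds in the assumptions, but never on $K$ or $M$.

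## 2. Problem Statement

### 2.1. Generalized Non-cooperative Game

Each player $v\in\{1,\dots,N\}$ minimizes a cost $f_v(x_v;x_{-v},u,\theta_v)$, where $u$ is an observable signal. The joint strategy $x\in\mathbb R^n$ must lie in
$$X(u)=\{x:\ h_i(x,u)\le0,\ 1\le i\le m;\ \ g_j(x,u)=0,\ 1\le j\le p\}.$$
The unknown parameters form a vector $\theta\in\Theta\subseteq[-1,1]^d$. Let $F=\mathrm{col}(\nabla_{x_v}f_v)_v$. A variational equilibrium is a point $x\in X(u)$ with $F(x,u,\theta)^T(x'-x)\ge0$ for all $x'\in X(u)$.

In round $k$ we observe $u^k$ and $y^k=x^k+\epsilon^k$, where $x^k$ is a variational equilibrium under the true parameter and $\epsilon^k$ is noise. At an observation $(y,u)$, write $F_\theta=F(y,u,\theta)$ and $H=\mathrm{diag}(h_i(y,u))$. Let $\nabla h$ and $\nabla g$ have the constraint gradients as columns. We use the standing assumptions of [1].

**Assumption 1.** The sets $\Theta$ and $X(u)$ are closed and convex. Each cost is convex and continuously differentiable in the player's own strategy, and the constraints are continuously differentiable. Each $f_v$ is affine in $\theta_v$. The observations, the coefficients of $\theta\mapsto F_\theta$, and the matrices $H,\nabla h,\nabla g$ are uniformly bounded. The matrix $[\nabla h,\nabla g]$ has full column rank.

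Up to a term independent of $\theta$, the loss of [1] is
$$l(\theta;y,u)=\min_{\lambda\ge0,\ \nu}\ \|F_\theta+\nabla h\,\lambda+\nabla g\,\nu\|^2+\|H\lambda\|^2. \tag{1}$$
Put $l_k=l(\cdot;y^k,u^k)$ and $L=\sum_{k=1}^Kl_k$. A batch estimate $\theta_*$ minimizes $L$ over $\Theta$.

### 2.2. Online Identification with Bounded Memory

**Definition 1.** An *$M$-bit identifier* keeps a state in $\{0,1\}^M$. In each round, the new state is an arbitrary function of the old state and the current observation. After round $K$, it outputs $\hat\theta\in\Theta$ as a function of its state. All these functions may depend on the game model, the round, the horizon $K$, and a random seed independent of the data.

**Definition 2.** The *batch gap* is $\mathrm{Gap}_K=L(\hat\theta)-L(\theta_*)$.

This is the regret of [1] with every running estimate replaced by the final one. It is well defined even when $\theta_*$ is not unique.

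## 3. Identification Algorithm with Bounded Memory

We first describe the geometry of the loss, and then an algorithm that stores a sample of the losses.

### 3.1. Geometry of the Loss Function

Let $w(\theta)=\mathrm{col}(F_\theta,0)\in\mathbb R^{n+m}$, and let $V$ be the span of the vectors $\mathrm{col}(\nabla g_j,0)$. Project each vector $-\mathrm{col}(\nabla h_i,h_ie_i)$ onto $V^\perp$ and normalize it, which the rank condition allows. Let $G$ have these unit vectors $G_1,\dots,G_m$ as columns. With the polyhedral cone $\mathcal C=V+G\,\mathbb R^m_{\ge0}$, the loss (1) becomes
$$l(\theta)=\|r(\theta)\|^2,\qquad r(\theta)=w(\theta)-\Pi_{\mathcal C}w(\theta).$$

**Proposition 1.** Under Assumption 1, the following hold uniformly over observations.

1. The functions $r$, $l$ and $\nabla l$ are bounded and Lipschitz on $\Theta$, and
$$l(\theta')-l(\theta)-\nabla l(\theta)^T(\theta'-\theta)\ge\|r(\theta')-r(\theta)\|^2. \tag{2}$$
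2. The space $\mathbb R^d$ is covered by $O(1)$ polyhedra, each defined by $O(1)$ inequalities, on each of which $r$ is affine.
3. For $K\ge2$, there is a list of $K^{O(1)}$ losses of the game such that every loss of the game is within $K^{-3}$ of one of them, uniformly on $\Theta$.

*Proof.* The function $\frac12\mathrm{dist}^2(\cdot,\mathcal C)$ is convex and has the 1-Lipschitz gradient $I-\Pi_{\mathcal C}$. This gives part 1, where (2) is the cocoercivity inequality.

The cone $\mathcal C$ has at most $m+2p$ generators. Hence $\Pi_{\mathcal C}$ is linear on each of $O(1)$ polyhedral cones with $O(1)$ facets, one for each face of $\mathcal C$. Their preimages under $w$ give part 2.

For part 3, intersect $\mathcal C$ with a fixed cube large enough to contain every $\Pi_{\mathcal C}w(\theta)$ with $\theta\in\Theta$. The result is a polytope with $O(1)$ vertices. The loss is a Lipschitz function of these vertices and of the coefficients of $w$, which together range over a bounded set of fixed dimension. Take a $cK^{-3}$-net of the tuples that occur. ∎

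### 3.2. Sampling Algorithm

Replace each loss by a nearby member of the list, which takes $O(\log K)$ bits to name. We estimate the average of the differences $\Delta_k(\theta,\theta')=l_k(\theta')-l_k(\theta)$. To reduce the variance, we allow an antisymmetric surrogate $\Delta_k^0(\theta,\theta')$ whose average can be tracked online. Plain sampling is the choice $\Delta_k^0=0$.

**Algorithm 1.** The input is a sample size $T$ and a $K^{-3}$-net $\mathcal N\subseteq\Theta$ of size $K^{O(1)}$.

1. Use the seed to draw $k_1,\dots,k_T$ independently and uniformly from $\{1,\dots,K\}$.
2. During the pass, store the rounded losses of these rounds. Also maintain an antisymmetric function $\bar\Delta^0$ within $O(K^{-3})$ of $K^{-1}\sum_k\Delta_k^0$.
3. Form $\hat\Delta=\bar\Delta^0+T^{-1}\sum_{i=1}^T(\Delta_{k_i}-\Delta^0_{k_i})$.
4. Output $\hat\theta\in\arg\min_{\theta'\in\mathcal N}\max_{\theta\in\mathcal N}\hat\Delta(\theta,\theta')$.

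## 4. Theoretical Analysis

In the lower bound, the early observations attach a sign to each flat (affine subspace) of a large family. The later observations reveal a point. One coordinate of the batch estimate is then, with high probability, proportional to the sum of the signs of the flats through that point, and a small memory cannot predict this sum.

### 4.1. The Market and Preliminary Results

There are $N=1+m+d$ firms. Firm $v$ chooses a net output $x_v\in\mathbb R$ at cost
$$f_v=\tfrac12x_v^2+(\vartheta_v-a_v)x_v,\qquad\vartheta=\mathrm{col}(0_{1+m},\theta),\qquad\theta\in\Theta=[-1,1]^d. \tag{3}$$
The signal consists of prices $a\in[-1,1]^N$ and linearly independent activities $\phi_1,\dots,\phi_m\in\mathbb R^N$ of norm at most 2. The feasible set $X$ consists of the nonnegative combinations of the activities.

This cone is described by $m$ homogeneous inequalities and $N-m$ homogeneous equalities with linearly independent unit normals. Thus Assumption 1 holds for bounded $y$. The unique variational equilibrium is $x(\theta)=\Pi_X(a-\vartheta)$.

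All our observations will be $y=0$. Then $H=0$, and (1) is the squared distance from $a-\vartheta$ to the polar cone of $X$. By Moreau's decomposition,
$$l(\theta)=\|\Pi_X(a-\vartheta)\|^2=\|x(\theta)\|^2. \tag{4}$$
Its gradient is $-2$ times the last $d$ coordinates of $x(\theta)$.

The first result shows that nearly parallel activities select the largest of $m$ affine functions.

**Proposition 2.** Let $0<\gamma\le1/64$, and let $s>0$ be small enough in terms of $\gamma$ and $d$. Let $\psi_1,\dots,\psi_m$ be affine functions on $\mathbb R^d$ with $|\psi_i(0)|\le1$ and $\|\nabla\psi_i\|\le1$. Take the signal
$$\phi_i=\mathrm{col}(1,\ se_i,\ -s\nabla\psi_i),\qquad a=\mathrm{col}(\gamma,\psi_1(0),\dots,\psi_m(0),0_d),$$
so that $\phi_i^T(a-\vartheta)=\gamma+s\psi_i(\theta)$. For $\theta\in\Theta$, write $x(\theta)=\sum_it_i\phi_i$ with $t_i\ge0$. Then

1. $0<\|x(\theta)\|\le3\gamma$ and $\|\nabla l(\theta)\|\le4\gamma s$;
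2. $t_i>0$ only if $\psi_i(\theta)\ge\max_j\psi_j(\theta)-s/8$.

*Proof.* The middle block makes the $\phi_i$ linearly independent, and $|\phi_i^T\phi_j-1|\le2s^2$. For small $s$, we have $2s^2\le1/4$ and $\gamma/2\le\gamma+s\psi_i(\theta)\le3\gamma/2$. The optimality conditions of the projection are
$$\gamma+s\psi_j(\theta)\le\phi_j^Tx(\theta)\quad\text{for all }j,\qquad\text{with equality if }t_j>0.$$
Hence $x(\theta)\ne0$. If $t_i>0$, then $\frac34\sum_jt_j\le\phi_i^Tx(\theta)\le\frac32\gamma$. So $\sum_jt_j\le2\gamma$, which gives part 1. For such an $i$ and every $j$,
$$s\big(\psi_j(\theta)-\psi_i(\theta)\big)\le(\phi_j-\phi_i)^Tx(\theta)\le4s^2\cdot2\gamma\le s^2/8.\qquad∎$$

Next we define the points and flats. Fix positive integers $\alpha,\beta$. For an integer $q\ge2$, put
$$q'=4(2q)^\alpha,\qquad Q=qq',\qquad\mathcal A=\{0,\dots,q-1\}^{\alpha\times\beta},\qquad D=|\mathcal A|=q^{\alpha\beta}.$$

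- The *random point* is $(\xi,\tau)\in\mathbb Z^\alpha\times\mathbb Z^\beta$, with independent coordinates. Each $\xi_i$ is uniform on $\{0,\dots,Q-1\}$. Each $\tau_i$ is the difference of two independent uniform elements of $\{0,\dots,q'-1\}$.
- The *flats* are the sets $\{\xi+A\tau=b\}$ with $A\in\mathcal A$, $b\in\mathbb Z^\alpha$ and $\|b\|_\infty\le(\beta+1)Q$. Their number $n_0$ satisfies $DQ^\alpha\le n_0\le CDQ^\alpha$.
- The *sign* of the flat $(A,b)$ is $\sigma(A,b\bmod Q)$. Here $\sigma$ is uniform on $\{-1,1\}^{\mathcal A\times\mathbb Z_Q^\alpha}$ and independent of the point.

The point lies on exactly one flat for each $A$. The signs of these $D$ flats are independent, and their sum is
$$S=\sum_{A\in\mathcal A}\sigma\big(A,(\xi+A\tau)\bmod Q\big).$$

**Proposition 3.** Let $Z$ be a function of $\sigma$ with at most $2^M$ values, where $M\le DQ^\alpha/8$. Then every function $\hat S$ of $(Z,\xi,\tau)$ satisfies $\mathbb E(\hat S-S)^2\ge2^{-\beta-2}D$.

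*Proof.* See Appendix A. ∎

Because everything is integral, a flat either contains the point or misses it by a definite margin. The next result places this configuration in parameter space.

**Proposition 4.** Let $(m,d;\alpha,\beta)$ be $(4,9;2,6)$, $(3,10;1,8)$ or $(2,111;4,10)$. There is a constant $c_0>0$ such that the following holds for every $q$, with $s>0$ defined by
$$s^2\sqrt D=c_0. \tag{5}$$
One can assign to each point a vector $\omega^\circ\in[-\frac12,\frac12]^{d-1}$, and to each flat affine functions $\psi_1,\dots,\psi_{m-1}$ on $\mathbb R^{d-1}$ with $|\psi_i(0)|\le1$ and $\|\nabla\psi_i\|\le1$, so that $\max_{i<m}\psi_i(\omega^\circ)$ equals $0$ if the point lies on the flat and is at least $s$ otherwise.

*Proof.* Put $\bar\xi=\xi/(2Q)$ and $\bar\tau=\tau/(2q')$. For a flat $(A,b)$, let
$$\zeta=\frac{\xi+A\tau-b}{2Q}=\bar\xi+\frac Aq\,\bar\tau-\frac b{2Q}.$$
This is affine in $(\bar\xi,\bar\tau)$, with coefficients bounded independently of $q$. The vector $2Q\zeta$ is integral, and it vanishes exactly when the point lies on the flat. Note also that $Q=2^{\alpha+2}q^{\alpha+1}$.

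In the first two cases, $d-1=\alpha+\beta$ and $m-1=\alpha+1$. Take $\omega^\circ=(\bar\xi,\bar\tau)$. As the $\psi_i$, take $\zeta_1,\dots,\zeta_\alpha$ and $-\sum_i\zeta_i$, each divided by a large constant $C$. A nonzero integer vector has a coordinate at least $1$ or a coordinate sum at most $-1$. So $s=1/(2CQ)$ works. Since $\alpha\beta=4(\alpha+1)$, the product $s^2\sqrt D$ does not depend on $q$.

In the third case, let $\omega^\circ$ list the 14 coordinates of $(\bar\xi,\bar\tau)$, the 55 products $\bar\tau_i\bar\tau_j$ with $i\le j$, the 40 products $\bar\xi_i\bar\tau_j$, and $\|\bar\xi\|^2/2$. These are $110$ numbers, and $\|\zeta\|^2$ is an affine function of them with bounded coefficients. Take $\psi_1=\|\zeta\|^2/C$ and $s=1/(4CQ^2)$. Since $\alpha\beta=8(\alpha+1)$, the product $s^2\sqrt D$ is again constant. ∎

Relation (5) explains the dimensions. Within the margin $s$, one sign changes the loss by order $s^2$. The $D$ random signs through a point therefore change the total loss by order $s^2\sqrt D$, which is a constant.

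### 4.2. Lower Bound

**Theorem 1.** Let $(m,d)$ be $(4,9)$, $(3,10)$ or $(2,111)$, or coordinatewise larger than one of these pairs. For every $\epsilon_0>0$ there is $c>0$ with the following property. If $1\le M\le cK$, then for every $M$-bit identifier for the market (3) there are a true parameter, signals, and noises with $\|\epsilon^k\|\le\epsilon_0$ such that
$$\mathbb E\,\mathrm{Gap}_K\ge c\,\frac KM.$$

*Proof.* It suffices to treat the three listed pairs. An additional parameter can belong to a firm that takes part in no activity. An additional activity can be the coordinate vector of a new firm with zero price and $\vartheta_v=0$. Neither changes the loss (4).

Fix $\gamma\le\min\{1/64,\epsilon_0/3\}$, small enough for Step 3 below. Choose $q_0$ so that Proposition 2 applies and $s^2\le\gamma$ whenever $q\ge q_0$. Let $q\ge q_0$ be minimal with $DQ^\alpha\ge8M$. Since $DQ^\alpha$ is a constant times a fixed power of $q$, we have $n_0\le CM$, where constants may now depend on $\gamma$.

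We bound the gap on average over $\sigma$ and $(\xi,\tau)$, for each fixed value of the seed. Averaging over the seed then yields one data sequence with the stated expected gap.

*Step 1: the data.* Write $\theta=(\omega,z)$ with $z\in\mathbb R$. The true parameter is $(\omega^\circ,0)$, and every observation is $y^k=0$.

The first stage has one round for each flat. For a flat with sign $\varsigma$, use the signal of Proposition 2 with the functions $\psi_1(\omega),\dots,\psi_{m-1}(\omega)$ of Proposition 4 and
$$\psi_m(\theta)=s/2+\varsigma z.$$
These data depend on $\sigma$ but not on the point. The noise has norm at most $3\gamma$.

In the second stage, the prices are $\mathrm{col}(0_{1+m},\omega^\circ,0)$. One activity is plus or minus the coordinate vector of the firm that owns $\omega_i$. The other $m-1$ activities are coordinate vectors of firms with known costs. By (4), the loss is $(\pm(\omega_i^\circ-\omega_i))_+^2$, and the observation is free of noise. Using each $i$ and each sign $n_0$ times contributes $n_0\|\omega-\omega^\circ\|^2$.

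The two stages have $K_0=(2d-1)n_0\le CM$ rounds. For small $c$ we have $K_0\le K$. Repeat each round $R=\lfloor K/K_0\rfloor$ times in a row, so that $R\ge K/(2K_0)$. Fill any remaining rounds with zero losses, using zero prices and activities of firms with known costs.

*Step 2: the batch objective.* Consider the set
$$\mathcal B=\{(\omega,z):\ \|\omega-\omega^\circ\|\le s/8,\ |z|\le s/8\}\subseteq\Theta.$$
On $\mathcal B$ we have $3s/8\le\psi_m\le5s/8$.

If a flat misses the point, then $\max_{i<m}\psi_i\ge7s/8$ on $\mathcal B$, so $t_m=0$ by Proposition 2. Then $x(\theta)$ is also the projection onto the cone of $\phi_1,\dots,\phi_{m-1}$. These vectors have last coordinate zero, so the loss does not depend on $z$.

If a flat contains the point, then $\max_{i<m}\psi_i\le s/8$ on $\mathcal B$, so only $t_m$ is positive. With $\gamma'=\gamma+s^2/2\le2\gamma$, the loss equals $(\gamma'+s\varsigma z)^2/(1+2s^2)$.

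Summing over all rounds and completing the square gives, on $\mathcal B$,
$$\frac{L(\theta)}R=U(\omega)+\frac{Ds^2}{1+2s^2}(z-z_*)^2,\qquad z_*=-\frac{\gamma'S}{sD}. \tag{6}$$
Here $U(\omega)$ is $n_0\|\omega-\omega^\circ\|^2$ plus a convex function with Lipschitz constant at most $4\gamma sn_0$.

Let $\omega_*$ minimize $U$ on the ball $\|\omega-\omega^\circ\|\le s/8$. From $U(\omega_*)\le U(\omega^\circ)$ we get $\|\omega_*-\omega^\circ\|\le4\gamma s\le s/16$. Strong convexity gives $U(\omega)-U(\omega_*)\ge n_0\|\omega-\omega_*\|^2$ on that ball, and $n_0\ge Ds^2/2$.

Suppose that $|z_*|\le s/16$, and put $\theta_*=(\omega_*,z_*)$. The ball of radius $s/16$ about $\theta_*$ lies in $\mathcal B$. By (6) and the convexity of $L$, the point $\theta_*$ is the batch estimate, and every $\theta\in\Theta$ satisfies
$$L(\theta)-L(\theta_*)\ge\tfrac12RDs^2\min\{\|\theta-\theta_*\|,\ s/16\}^2. \tag{7}$$

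*Step 3: a small gap predicts $S$.* Let $Z$ be the state after the first stage. It is a function of $\sigma$, and the output $\hat\theta=(\hat\omega,\hat z)$ is a function of $(Z,\xi,\tau)$. Let $\bar z$ be $\hat z$ clipped to $[-s/16,s/16]$, and put
$$\hat S=-\frac{sD\bar z}{\gamma'},\qquad\Lambda=\frac{c_0}{16\gamma'}.$$
By (5), we have $|\hat S|\le\Lambda\sqrt D$, and $|z_*|\le s/16$ holds exactly when $|S|\le\Lambda\sqrt D$.

When $|S|\le\Lambda\sqrt D$, we have $|\bar z-z_*|\le2\min\{|\hat z-z_*|,s/16\}$. Then (7) gives
$$\mathrm{Gap}_K\ge\tfrac18RDs^2(\bar z-z_*)^2=\frac{R\gamma'^2}{8D}(\hat S-S)^2. \tag{8}$$

When $|S|>\Lambda\sqrt D$, we have $(\hat S-S)^2\le4S^2\le4S^4/(\Lambda^2D)$. Since $\mathbb ES^4\le3D^2$, this event contributes at most $12D/\Lambda^2$ to $\mathbb E(\hat S-S)^2$. As $\Lambda\ge c_0/(32\gamma)$, a small enough $\gamma$, independent of $q$, makes this contribution at most $2^{-\beta-3}D$.

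By Proposition 3, the event $|S|\le\Lambda\sqrt D$ therefore contributes at least $2^{-\beta-3}D$. The gap is always nonnegative, so (8) yields
$$\mathbb E\,\mathrm{Gap}_K\ge2^{-\beta-6}\gamma^2R\ge cK/M.\qquad∎$$

**Remark 1.** By Proposition 1, the losses above are convex and uniformly Lipschitz, so regret $O(\sqrt K)$ is attainable on these data with a single stored parameter vector. Yet a batch gap of $O(\sqrt K)$ requires $\Omega(\sqrt K)$ bits. Any identifier that stores a fixed number of $O(\log K)$-bit words has worst-case gap $\Omega(K/\log K)$. By (4), the loss on these data equals $\|x(\theta)-y\|^2$, so Theorem 1 also holds for the prediction loss of [4].

**Remark 2.** In a slightly different game, the noise can be independent and identically distributed with mean zero. Add an unconstrained firm with cost $x_0^2/2$, multiply all prices by $x_0^2$, and let the true parameter be $0$. Then the equilibrium is $0$ in every round. Let the noise be a uniform sign in the coordinate $x_0$ and zero elsewhere. Each loss is the previous one plus 1, and the noise signs can be treated as part of the seed. The same lower bound follows. The signals remain worst-case, so this does not conflict with the simulation in [1].

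### 4.3. Upper Bounds

The activities of Proposition 2 become parallel as $M$ grows. The following assumption excludes such degeneracy.

**Assumption 2.** We have $m\ge1$, and there is $\kappa>0$ such that $G^TG\succeq\kappa I$ at every observation.

This holds when the smallest singular value of $[\nabla h,\nabla g]$ is bounded away from zero. For $m=1$ it holds automatically, since $G^TG=1$. Put
$$P=m(d+1)+m(m-1)/2.$$
Let $\mathrm{len}_k(\theta,\theta')$ be the length of the curve traced by the residual $r_k$ along the segment from $\theta$ to $\theta'$.

**Proposition 5.** Under Assumptions 1 and 2, for each $\rho\in(0,1]$ there are antisymmetric surrogates with
$$|\Delta_k-\Delta_k^0|\le C\rho\,\mathrm{len}_k\quad\text{on }\Theta\times\Theta, \tag{9}$$
for which $\bar\Delta^0$ can be maintained in $O(\rho^{-P}\log K)$ bits.

*Proof.* See Appendix B. ∎

**Proposition 6.** Let Assumption 1 hold. Let $l_1,\dots,l_T$ be losses with positive weights $\pi_i$ of total $W$, where $T$ exceeds a sufficiently large constant. There are weights $\pi_i'\ge0$ of total $W$, at most $7T/8$ of them nonzero, such that
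$$\sup_\Theta\Big|\sum_i(\pi_i'-\pi_i)l_i\Big|\le CW\,T^{-\frac12-\frac5{2d}}\sqrt{\log T}.$$

*Proof.* See Appendix C. ∎

**Theorem 2.** Let Assumption 1 hold, with $K\ge2$ and $1\le M\le K$. Each bound below is achieved, for every data sequence, by some $M$-bit identifier.

1. In every game, plain sampling gives $\mathbb E\,\mathrm{Gap}_K\le CK(\log K)^2M^{-1}$.
2. Under Assumption 2, and in particular when $m=1$, $\mathbb E\,\mathrm{Gap}_K\le CK(\log K)^3M^{-1-1/P}$.
3. In every game, $\mathrm{Gap}_K\le CK(\log K)^8M^{-\frac12-\frac5{2d}}$. For $d\le4$, the exponent of $M$ is at most $-9/8$.
4. If $m=0$ and $M\ge C\log K$, then $\mathrm{Gap}_K\le1/K$.

*Proof.* Rounding the losses changes the gap by at most $2K^{-2}$, so we may assume that they belong to the list of Proposition 1. The trivial bound $\mathrm{Gap}_K\le CK$ covers the cases in which the number $T$ chosen below is less than a constant.

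*Parts 1 and 2.* Run Algorithm 1 with $T=\lfloor cM/\log K\rfloor$. For part 1 take $\Delta_k^0=0$. Since $r_k$ is bounded, (9) then holds with $\rho=1$. For part 2 use Proposition 5 with $\rho=T^{-1/P}$. In both cases $M$ bits suffice. Define
$$\mathcal E(\theta)=\frac{L(\theta)-L(\theta_*)}K,\qquad B_k(\theta)=l_k(\theta)-l_k(\theta_*)-\nabla l_k(\theta_*)^T(\theta-\theta_*).$$
The optimality of $\theta_*$ gives $K^{-1}\sum_kB_k\le\mathcal E$ on $\Theta$.

Along the segment from $\theta$ to $\theta'$, the residual $r_k$ traces a polygonal curve with $O(1)$ edges. By (2) and the convexity of $B_k$, this curve stays within $\sqrt{B_k(\theta)+B_k(\theta')}$ of $r_k(\theta_*)$. Hence (9) gives
$$|\Delta_k-\Delta_k^0|\le C\rho,\qquad\frac1K\sum_k(\Delta_k-\Delta_k^0)^2\le C\rho\,\big(\mathcal E(\theta)+\mathcal E(\theta')\big).$$

Choose $\theta_0\in\mathcal N$ with $\mathcal E(\theta_0)\le CK^{-3}$. By Bernstein's inequality and a union bound, with probability at least $1-K^{-3}$, every $\theta\in\mathcal N$ satisfies
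$$\hat\Delta(\theta_0,\theta)\ge\tfrac12\mathcal E(\theta)-\delta,\qquad\delta=C\Big(\frac{\rho\log K}T+K^{-3}\Big).$$
On this event, antisymmetry gives $\max_\theta\hat\Delta(\theta,\theta_0)\le\delta$. The choice of $\hat\theta$ then gives $\hat\Delta(\theta_0,\hat\theta)\le\delta$, so $\mathcal E(\hat\theta)\le4\delta$. Therefore $\mathbb E\,\mathrm{Gap}_K\le CK\delta$, which proves both parts.

*Part 3.* We use the standard merge-and-reduce scheme with $T=\lfloor cM/\log^2K\rfloor$. A summary of level 0 consists of $T$ consecutive losses with unit weights. Whenever two summaries have the same level, unite them and apply Proposition 6, at most six times, until at most $T$ losses remain. Round the weights down to multiples of $K^{-4}$, and raise the level by one.

There are $O(\log K)$ levels, so the memory is $O(T\log^2K)$ bits. The merges at any one level involve total weight at most $K$. The stored weighted sum, including any unfinished block, therefore differs from $L$ on $\Theta$ by at most
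$$CK(\log K)^{3/2}\,T^{-\frac12-\frac5{2d}}+CK^{-3}.$$
Its minimizer has a gap of at most twice this amount.

*Part 4.* For $m=0$, each loss is a quadratic polynomial with bounded coefficients. Round the coefficients to precision $cK^{-2}$, keep their sums, and minimize the resulting polynomial over $\Theta$. ∎

**Remark 3.** One inequality already forces polynomial memory, by the spherical-cap argument of [9]. Let $m=1$, $d\ge2$ and $M\le cK$. Take $8M$ unit vectors $o_i\in\mathbb R^d$ with pairwise inner products at most $1-2\eta$, where $\eta=cM^{-2/(d-1)}$. For uniform signs $\sigma_i$, present the loss $(o_i^T\theta-1+2\eta)_+^2$ if $\sigma_i=1$ and the zero loss otherwise. Then present $\|\theta-o_j\|^2$, in $2d$ rounds, for a uniform index $j$. All these rounds have losses of the form (4). Repeat each of them $R=\lfloor K/(8M+2d)\rfloor$ times, and pad with zero losses.

The batch estimate is $(1-\eta(1+\sigma_j)/2)\,o_j$, and the gap is at least $R\|\hat\theta-\theta_*\|^2$. By inequality (A.2) below, every estimate of $\sigma_j$ has mean squared error at least $3/4$. Hence $\mathbb E\,\mathrm{Gap}_K\ge cKM^{-1-4/(d-1)}$. For $m=1$, the optimal exponent of $1/M$ thus lies between $1+\frac1{d+1}$ and $1+\frac4{d-1}$.

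## 5. Conclusion

Under the assumptions of [1], the best worst-case batch gap with $M\le cK$ bits was shown to be $K/M$ up to logarithmic factors, already for nine parameters and four inequalities. The number of inequality constraints separates three regimes. With none, logarithmic memory suffices. With one and $d\ge2$, polynomial memory is needed, but the sampling rate can be beaten. With two or more, sampling is optimal up to logarithms once $d$ exceeds a constant, provided nearly dependent constraints are allowed.

The least dimension in which this happens for some $m$ lies between 5 and 9. Its exact value, and the exact exponent under Assumption 2, remain open.

## Appendix A. Proof of Proposition 3

For a function $f$ on $\mathcal A\times\mathbb Z_Q^\alpha$, put $S_f=\sum_Af(A,(\xi+A\tau)\bmod Q)$. We first show that this incidence operator is bounded below on at least half of the frequencies.

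**Lemma 1.** There is an orthogonal projection $\Pi$ of rank at least $DQ^\alpha/2$ such that every $f$ satisfies
$$\mathbb E_{\xi,\tau}|S_f|^2\ge2^{-\beta}Q^{-\alpha}\|\Pi f\|^2.$$

*Proof.* Write $\mathrm e(t)=\exp(2\pi it)$, and use the unitary Fourier expansion
$$f(A,b)=Q^{-\alpha/2}\sum_{j\in\mathbb Z_Q^\alpha}\hat f(A,j)\,\mathrm e(j^Tb/Q).$$
Averaging over $\xi$ gives
$$\mathbb E|S_f|^2=Q^{-\alpha}\sum_j\mathbb E_\tau\Big|\sum_A\hat f(A,j)\,\mathrm e(j^TA\tau/Q)\Big|^2. \tag{A.1}$$

Let $\Phi(t)=\mathbb E\,\mathrm e(t\tau_1)$. It is real and nonnegative, because $\tau_1$ is the difference of two independent copies of one variable. Regard $A$ as a list of $\beta$ columns. Since the $\tau_i$ are independent, the $j$-th expectation in (A.1) is the quadratic form of $W_j^{\otimes\beta}$ at $\hat f(\cdot,j)$, where
$$W_j(a,a')=\Phi\big(j^T(a-a')/Q\big),\qquad a,a'\in\{0,\dots,q-1\}^\alpha.$$
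The diagonal entries of $W_j$ equal 1. The off-diagonal entries of each row sum to at most
$$\Sigma_j=\sum_{a\in\mathbb Z^\alpha,\ 0<\|a\|_\infty<q}\Phi(j^Ta/Q).$$

For each such $a$, the average of $\Phi(j^Ta/Q)$ over $j$ is the probability that $\tau_1a\equiv0\pmod Q$. Since $\|\tau_1a\|_\infty<Q$, this equals $\Pr(\tau_1=0)=1/q'$. So the average of $\Sigma_j$ is at most $(2q)^\alpha/q'=1/4$.

By Markov's inequality, at least half of the frequencies have $\Sigma_j\le1/2$. For these, Gershgorin's theorem gives $W_j\succeq\frac12I$, and hence $W_j^{\otimes\beta}\succeq2^{-\beta}I$. Let $\Pi$ keep exactly these frequencies, and drop the other terms of (A.1). ∎

*Proof of Proposition 3.* Let $\mu=\mathbb E[\sigma\mid Z]$. Pinsker's inequality and the independence of the signs give, with mutual information measured in nats,
$$\mathbb E\|\mu\|^2\le2\sum_iI(\sigma_i;Z)\le2I(\sigma;Z)\le2M. \tag{A.2}$$
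The point is independent of $\sigma$, so the best estimate of $S$ in mean square is $S_\mu$. Its error is $S_{\sigma-\mu}$. Moreover,
$$\mathbb E\|\Pi(\sigma-\mu)\|^2=\mathrm{rank}\,\Pi-\mathbb E\|\Pi\mu\|^2\ge DQ^\alpha/2-2M\ge DQ^\alpha/4.$$
Lemma 1 now gives $\mathbb E(\hat S-S)^2\ge2^{-\beta-2}D$. ∎

## Appendix B. Proof of Proposition 5

Let $\Gamma=G^TG$, and let $\lambda(\theta)$ minimize $\lambda^T\Gamma\lambda-2\lambda^TG^Tw(\theta)$ over $\lambda\ge0$. Then $r=\Pi_{V^\perp}w-G\lambda$. The slack
$$\mu(\theta)=\Gamma\lambda(\theta)-G^Tw(\theta)=-G^Tr(\theta)$$
is nonnegative, and $\mu_i=0$ whenever $\lambda_i>0$.

Call the off-diagonal entries of $\Gamma$, together with the coefficients of $\theta\mapsto G^Tw(\theta)$, the *type* of the loss. Types lie in a bounded subset of $\mathbb R^P$. Divide those that occur into $O(\rho^{-P})$ classes of diameter at most $\rho$. Fix a representative of each class, and mark its quantities with a bar.

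Complementarity gives $\kappa\|\bar\lambda\|\le\|\bar G^T\bar w\|\le C$. Adding the variational inequalities for $\lambda$ and $\bar\lambda$ gives
$$\kappa\|\lambda-\bar\lambda\|\le\|(\Gamma-\bar\Gamma)\bar\lambda\|+\|G^Tw-\bar G^T\bar w\|\le C\rho.$$
Hence there is a constant $C_1$ such that $\|\mu-\bar\mu\|\le C_1\rho$ on $\Theta$ for every loss of the class. Put
$$J(\theta)=\{i:\ \bar\mu_i(\theta)\le C_1\rho\}.$$
This set depends only on the class. It contains the support $I(\theta)$ of $\lambda(\theta)$, and $\mu_i(\theta)\le2C_1\rho$ for all $i\in J(\theta)$.

For $J\subseteq\{1,\dots,m\}$, let $V_J=V+\mathrm{span}\{G_i:i\in J\}$ and $l^J(\theta)=\|\Pi_{V_J^\perp}w(\theta)\|^2$. This is a quadratic polynomial with bounded coefficients. With $\theta_t=\theta+t(\theta'-\theta)$, define
$$\Delta^0(\theta,\theta')=\int_0^1\big(\nabla l^{J(\theta_t)}\big)(\theta_t)^T(\theta'-\theta)\,dt.$$
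This is antisymmetric, and within a class it is linear in the coefficients of the $l^J$. To obtain $\bar\Delta^0$, round these coefficients to multiples of $K^{-3}$ and store their sums for each class and each $J$. This takes $O(\rho^{-P}\log K)$ bits.

It remains to prove (9). Use dots for derivatives in $t$, and abbreviate $I=I(\theta_t)$ and $J=J(\theta_t)$. Since $\lambda$ is piecewise affine, $I$ is locally constant outside finitely many $t$. There $r=\Pi_{V_I^\perp}w$ and $\dot r=\Pi_{V_I^\perp}\dot w$.

Because $V_I\subseteq V_J$, the vector $r-\Pi_{V_J^\perp}w$ equals $\Pi_{V_J}r$ and is orthogonal to $V_I$. Since $r\perp V$, its squared norm is
$$\mu_J^T\Gamma_{JJ}^{-1}\mu_J\le4mC_1^2\rho^2/\kappa.$$
Consequently,
$$|\Delta-\Delta^0|=2\Big|\int_0^1(\Pi_{V_J}r)^T\dot w\,dt\Big|=2\Big|\int_0^1(\Pi_{V_J}r)^T\dot r\,dt\Big|\le C\rho\int_0^1\|\dot r\|\,dt.\qquad∎$$

## Appendix C. Proof of Proposition 6

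We use two published results.

**Lemma 2** (cuttings [17])**.** For $n_1$ hyperplanes in $\mathbb R^d$ and $1\le\varrho\le n_1$, the space is covered by $O(\varrho^d)$ closed, full-dimensional, possibly unbounded simplices, each with an interior that meets at most $n_1/\varrho$ of the hyperplanes.

**Lemma 3** (partial coloring [18])**.** Let $b_j\in\mathbb R^{n_2}$ be finitely many vectors, and let $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le n_2/16$. Then some $\chi\in[-1,1]^{n_2}$ has $|b_j^T\chi|\le c_j\|b_j\|$ for all $j$, and $|\chi_i|=1$ for at least $n_2/2$ indices.

The statement in [18] has $|\chi_i|\ge1-\delta$ for arbitrarily small $\delta>0$. The form above follows by compactness.

*Proof of Proposition 6.* For each loss, take the $O(1)$ hyperplanes that define its pieces in Proposition 1. In each coordinate direction, add $T+1$ equally spaced hyperplanes across $[-1,1]^d$. Apply Lemma 2 with $\varrho=cT^{1/d}$.

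For each resulting simplex $\Omega$, the added hyperplanes force $\Omega\cap\Theta$ to have diameter $O(1/\varrho)$. Moreover, all but $O(T/\varrho)$ of the losses agree with a quadratic polynomial on $\Omega$.

Suppose that $\Omega$ meets $\Theta$. Let $p_{i,\Omega}$ be that polynomial when it exists for $l_i$. Otherwise let it be the first-order Taylor polynomial of $l_i$ at a fixed point of $\Omega\cap\Theta$. On $\Omega\cap\Theta$, the difference $l_i-p_{i,\Omega}$ vanishes for all but $O(T/\varrho)$ indices, and it is $O(\varrho^{-2})$ for the rest.

Let $\mathcal I$ index the $\lceil T/2\rceil$ smallest weights, each of which is at most $2W/T$. Apply Lemma 3 on $\mathbb R^{\mathcal I}$ with two groups of conditions.

- With threshold zero, require $\sum_{i\in\mathcal I}\chi_i\pi_i=0$, and require $\sum_{i\in\mathcal I}\chi_i\pi_ip_{i,\Omega}=0$ as a polynomial for every $\Omega$ meeting $\Theta$. These are $O(\varrho^d)$ linear conditions, which is at most $T/64$ for small $c$ and large $T$.
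- With threshold $C\sqrt{\log T}$, take the vector $\big(\pi_i(l_i-p_{i,\Omega})(\theta)\big)_{i\in\mathcal I}$ for each $\theta$ in a $T^{-3}$-net of $\Theta$, where $\Omega\ni\theta$. Each has norm $O(WT^{-1/2}\varrho^{-5/2})$. For large $C$, together they contribute at most $T/64$ to the sum in Lemma 3.

Replacing $\chi$ by $-\chi$ if necessary, at least $T/8$ coordinates equal $-1$. Put $\pi_i'=(1+\chi_i)\pi_i$ for $i\in\mathcal I$, and keep the other weights. The total weight is unchanged, and the claimed bound holds on the net. Lipschitz continuity extends it to $\Theta$ with an additional error $O(WT^{-3})$, which is absorbed because $\frac12+\frac5{2d}\le3$. ∎
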